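# Diminishing returns and the exact order for pseudo-marginal MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-marginal Markov chain Monte Carlo algorithms replace an intractable density by an unbiased estimator, often an average of $N$ independent copies. Andrieu and Vihola showed that the convex order of estimators orders the resulting algorithms. They conjectured that the asymptotic variance is convex in $N$, and suggested that their condition is close to optimal. We settle both questions, and find that the answers depend on the acceptance rule. With the Metropolis rule the conjecture is false. With Barker's rule it holds in a stronger form, for every target, proposal and estimator: the effective autocorrelation is log-convex in $N$, and the effective sample size is concave. Consequently a single copy is exactly optimal when the cost is proportional to $N$, and cost times variance is unimodal for every convex cost. We also determine when one estimator is always preferable to another. For the Metropolis rule the convex order is necessary. For Barker's rule the necessary and sufficient condition is a strictly weaker order between Stieltjes transforms, which implies that stratification never harms, whatever the integrand. The main proof represents the asymptotic variance by an orthogonal projection and rests on two leave-one-out inequalities.

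## 1. Introduction

Let $\pi$ be a probability distribution on a measurable space $(\mathsf X,\mathcal X)$, to be explored by Markov chain Monte Carlo (MCMC) with a proposal kernel $q$. All functions and families of distributions below are assumed measurable. Write
$$
\lambda(\mathrm dx\times \mathrm dy):=\pi(\mathrm dx)q(x,\mathrm dy)+\pi(\mathrm dy)q(y,\mathrm dx),
$$
and let $a(x,y)\in[0,1]$ be a density of $\pi(\mathrm dx)q(x,\mathrm dy)$ with respect to $\lambda$. Replacing it by $\{a(x,y)+1-a(y,x)\}/2$, we may assume that $a(x,y)+a(y,x)=1$ everywhere. The acceptance ratio is $r(x,y):=a(y,x)/a(x,y)$, with $r(x,y):=0$ if $a(x,y)=0$. The marginal algorithm $P$ accepts a move from $x$ to $y$ with probability $\beta(r(x,y))$. The two classical choices are the Metropolis rule and Barker's rule [6],
$$
\beta_{\mathrm M}(r):=\min\{1,r\}\qquad\text{and}\qquad \beta_{\mathrm B}(r):=\frac r{1+r}.
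$$
They satisfy $\beta_{\mathrm B}\le\beta_{\mathrm M}\le2\beta_{\mathrm B}$, so the two algorithms always have comparable performance [16]. Barker's rule has also found a role of its own in problems with intractable likelihoods [13].

When the density of $\pi$ cannot be evaluated, the pseudo-marginal algorithm [4, 7] uses a non-negative unbiased estimator in its place. The ratio of the estimator to the true value at $x$ is called the weight. Its law $Q_x$ is a *weight distribution*, that is, a distribution on $\mathbb R_+=[0,\infty)$ with unit mean. The algorithm is the Markov chain on $\mathsf X\times(0,\infty)$ with kernel
$$
\tilde P(x,w;\mathrm dy\times \mathrm du):=q(x,\mathrm dy)Q_y(\mathrm du)\,\beta\Big(r(x,y)\frac uw\Big)+\delta_{x,w}(\mathrm dy\times \mathrm du)\tilde\rho(x,w),
$$
where $\tilde\rho$ is the probability of rejection. It is reversible with respect to $\tilde\pi(\mathrm dx\times \mathrm dw):=\pi(\mathrm dx)Q_x(\mathrm dw)w$, whose first marginal is $\pi$.

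We use three measures of performance. For a $\mu$-reversible kernel $\Pi$ with stationary chain $(\Phi_i)$, and for $f\in L^2(\mu)$, the asymptotic variance and the Dirichlet form are
$$
\operatorname{var}(f,\Pi):=\lim_{M\to\infty}\frac1M\operatorname{var}\Big(\sum_{i=1}^Mf(\Phi_i)\Big)\in[0,\infty],\qquad \mathcal E_\Pi(f):=\langle f,(I-\Pi)f\rangle_\mu .
$$
The conditional acceptance rate of $\tilde P$ is
$$
\alpha_{xy}(\tilde P):=\int Q_x(\mathrm dw)\,w\,Q_y(\mathrm du)\,\beta\Big(r(x,y)\frac uw\Big).
$$
Functions on $\mathsf X$ are regarded as functions of $(x,w)$ whenever needed.

Our starting point is the following comparison theorem [5, Section 3]. Here $Q\le_{\mathrm{cx}}Q'$ means that $Q(\phi)\le Q'(\phi)$ for all convex $\phi$.

**Theorem 1** (Andrieu and Vihola). *Let $\tilde P^{(1)}$ and $\tilde P^{(2)}$ use the Metropolis rule with the same $\pi$ and $q$, and suppose that $Q^{(1)}_x\le_{\mathrm{cx}}Q^{(2)}_x$ for all $x$. Then, for all $x,y\in\mathsf X$ and $f\in L^2(\pi)$,*
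$$
\alpha_{xy}(\tilde P^{(1)})\ge\alpha_{xy}(\tilde P^{(2)}),\quad \mathcal E_{\tilde P^{(1)}}(f)\ge\mathcal E_{\tilde P^{(2)}}(f),\quad \operatorname{var}(f,\tilde P^{(1)})\le\operatorname{var}(f,\tilde P^{(2)}). \tag{1}
$$

Let $\tilde P_N$ be the algorithm whose weight at $x$ is the average of $N$ independent draws from $Q_x$. Theorem 1 shows that an additional draw never hurts. To choose $N$, however, one needs to know how the gain varies with $N$. At the end of [5, Section 3] a law of diminishing returns is conjectured, which for independent draws reads as follows.

**Conjecture 2.** *The sequences $\alpha_{xy}(\tilde P_N)$ and $\mathcal E_{\tilde P_N}(f)$ are concave in $N$, and $\operatorname{var}(f,\tilde P_N)$ is convex in $N$.*

A second question raised in [5] is how far the hypothesis of Theorem 1 can be weakened. An example there shows that ordering the variances of the weights is not enough.

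We answer both questions. All three assertions of Conjecture 2 fail for the Metropolis rule, for which it was posed (Example 6). All three hold for Barker's rule, with no condition on $\pi$, $q$ or $\{Q_x\}$, and follow from a stronger log-convexity property (Theorem 8). The convex order cannot be weakened for the Metropolis rule, whereas for Barker's rule the exact condition is an order between Stieltjes transforms (Theorem 10).

The closest earlier results are the following. Sherlock, Thiery and Lee [19], extending Bornn, Pillai, Smith and Woodard [8], proved for the Metropolis rule that $N\{\operatorname{var}(f,\tilde P_N)+\operatorname{var}_\pi(f)\}$ is non-decreasing. They also disproved the conjecture that $N\operatorname{var}(f,\tilde P_N)$ is non-decreasing. Theorem 8 shows that this conjecture, too, is true for Barker's rule. The tuning results of [10, 20] rest on log-normal weights whose law does not depend on the state. Laitinen and Vihola [14] proved that the asymptotic variance of iterated sampling importance resampling is convex in the number of proposals. Their kernels share one invariant distribution, whereas ours do not, and this is the main difficulty here. Lamkin and Tkocz [15] proved that $\mathbb E\,\phi(\bar W_N)$ is log-convex in $N$ when $\phi$ is completely monotone and $\bar W_N$ is an average of i.i.d. positive variables. This covers the three-state model of Example 5, but in general the asymptotic variance is not an expectation of that kind.

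Section 2 introduces the Stieltjes order and a small model that supplies our counterexamples. The main results are stated in Section 3. Section 4 expresses the asymptotic variance through an orthogonal projection, and Section 5 contains the proofs. Applications are given in Section 6, and Section 7 discusses limitations and open questions.

## 2. Stieltjes order and a simple example

**Definition 3.** For weight distributions $Q$ and $Q'$, with $W\sim Q$ and $W'\sim Q'$, we write $Q\le_{\mathrm S}Q'$, or $W\le_{\mathrm S}W'$, if
$$
\mathbb E\frac1{t+W}\le\mathbb E\frac1{t+W'}\qquad\text{for all }t>0 .
$$

**Lemma 4.** *Let $W$ and $W'$ be non-negative with unit mean.*

(a) *Each of the following implies the next: $W\le_{\mathrm{cx}}W'$; $\mathbb Ee^{-sW}\le\mathbb Ee^{-sW'}$ for all $s>0$; $W\le_{\mathrm S}W'$; $\mathbb EW^2\le\mathbb EW'^2$.*

(b) *If $\mathbb EW^2\le m<\infty$ and $W'\sim(1-m^{-1})\delta_0+m^{-1}\delta_m$, then $W\le_{\mathrm S}W'$.*

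(c) *If $W\le_{\mathrm S}W'$, and $V\ge0$ has unit mean and is independent of both, then $VW\le_{\mathrm S}VW'$.*

*Proof.* The first implication in (a) is immediate, and the second follows from $(t+w)^{-1}=\int_0^\infty e^{-s(t+w)}\mathrm ds$. For the third, note that $t\{w-t+t^2/(t+w)\}=tw^2/(t+w)$ increases to $w^2$ as $t\to\infty$. For (b), Jensen's inequality under the size-biased law of $W$ gives
$$
\mathbb E\frac W{t+W}\ge\frac1{t+m}=\mathbb E\frac{W'}{t+W'},
$$
and $w/(t+w)=1-t/(t+w)$. For (c), condition on $V$. ∎

The Stieltjes order lies strictly between the convex order and the variance order. By (b), the unit exponential distribution is dominated by $\frac12(\delta_0+\delta_2)$, although its unbounded support rules out convex domination. The two variances are equal, but the reverse Stieltjes order fails because Jensen's inequality is strict.

**Example 5.** Fix $t>0$ and a weight distribution $Q$. Let $\mathsf X=\{-1,0,1\}$ and $\pi\propto(t,2,t)$, with $q(\pm1,\{0\})=1$ and $q(0,\{1\})=q(0,\{-1\})=1/2$. Take $Q_{\pm1}=\delta_1$, $Q_0=Q$ and $f(x)=x$. Since $r(\pm1,0)=1/t$, the chain leaves $(\pm1,1)$ with probability $\alpha:=\mathbb E\,\beta(W/t)$, where $W\sim Q$. By symmetry $\tilde Pf(0,w)=0$. Hence $\tilde Pf=(1-\alpha)f$ in $L^2(\tilde\pi)$, and
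$$
\alpha_{10}(\tilde P)=\alpha,\qquad\mathcal E_{\tilde P}(f)=\alpha\operatorname{var}_\pi(f),\qquad\operatorname{var}(f,\tilde P)=\frac{2-\alpha}\alpha\operatorname{var}_\pi(f). \tag{2}
$$
For the Metropolis rule and Barker's rule, respectively,
$$
\alpha=\frac1t\,\mathbb E\min\{W,t\}\qquad\text{and}\qquad\alpha=1-t\,\mathbb E\frac1{t+W}. \tag{3}
$$

**Example 6** (Conjecture 2 fails for the Metropolis rule). In Example 5 take $t=1$ and $Q=\frac12(\delta_0+\delta_2)$, a weight of the type arising in approximate Bayesian computation (ABC). The average of $N$ draws is $1+R_N/N$, where $R_N$ is a simple symmetric random walk. The classical formula for $\mathbb E|R_N|$ gives
$$
\alpha_{10}(\tilde P_N)=1-\frac{\mathbb E|R_N|}{2N}=1-\frac12\binom{2k}k4^{-k}\qquad\text{for }N\in\{2k,2k+1\}.
$$
All three quantities in (2) are therefore unchanged from $N=2k$ to $2k+1$, and strictly improve from $2k+1$ to $2k+2$. Each assertion of the conjecture fails at every odd $N\ge3$. The first values of $\operatorname{var}(f,\tilde P_N)/\operatorname{var}_\pi(f)$ are
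$$
3,\quad\tfrac53,\quad\tfrac53,\quad\tfrac{19}{13},\quad\tfrac{19}{13}.
$$
For fixed $N$, the acceptance rate is continuous under $L^1$ perturbations of the weights. The failure at $N=3$ thus persists for suitable weights with smooth densities.

## 3. Main results: Diminishing returns and the exact order

The first result is best stated on the following scale.

**Definition 7.** Let $0<\operatorname{var}_\pi(f)<\infty$. The *effective autocorrelation* $\gamma(f,\tilde P)$ is the number $\gamma\in[-1,1]$ for which
$$
\operatorname{var}(f,\tilde P)=\frac{1+\gamma}{1-\gamma}\operatorname{var}_\pi(f).
$$
The *efficiency* is $\operatorname{eff}(f,\tilde P):=\operatorname{var}_\pi(f)/\operatorname{var}(f,\tilde P)$.

Thus $\gamma$ is the coefficient of the first-order autoregression that has the same marginal and asymptotic variances as the chain. The efficiency is the effective sample size per iteration. We call a non-negative sequence $(c_N)$ *log-convex* if $c_N^2\le c_{N-1}c_{N+1}$ at each interior index. Such a sequence is convex.

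**Theorem 8.** *Let $\pi$, $q$ and $\{Q_x\}_{x\in\mathsf X}$ be arbitrary, let $\tilde P_N$ use Barker's rule, and let $0<\operatorname{var}_\pi(f)<\infty$.*

(a) *Put $\gamma_N:=\gamma(f,\tilde P_N)$ and $\gamma_0:=1$. The sequence $(\gamma_N)_{N\ge0}$ is non-negative, non-increasing and log-convex:*
$$
\gamma_N^2\le\gamma_{N-1}\gamma_{N+1}\qquad\text{for all }N\ge1 .
$$

(b) *The sequence $\operatorname{eff}(f,\tilde P_N)$, extended by $0$ at $N=0$, is non-decreasing and concave.*

(c) *The variances $\operatorname{var}(f,\tilde P_N)$, $N\ge1$, are either all infinite or all finite. In the latter case they are non-increasing and log-convex, hence convex, and $N\operatorname{var}(f,\tilde P_N)$ is non-decreasing.*

(d) *The conclusions of (a) also hold for the sequences*
$$
1-\frac{\mathcal E_{\tilde P_N}(f)}{\operatorname{var}_\pi(f)}\qquad\text{and, if }r(x,y)>0,\qquad1-\frac{\alpha_{xy}(\tilde P_N)}{\beta_{\mathrm B}(r(x,y))},
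$$
*extended by $1$ at $N=0$. In particular, $\mathcal E_{\tilde P_N}(f)$ and $\alpha_{xy}(\tilde P_N)$ are concave in $N$.*

**Remark 9.** No irreducibility, spectral gap or moment beyond the first is assumed. Since $Q_x$ is arbitrary, the theorem also covers state-dependent sample sizes of the form $Nn(x)$. The inequality in (a) is sharp. In Example 5 we have $\gamma_N=\mathbb E[t/(t+\bar W_N)]$, which tends to the geometric sequence $Q(\{0\})^N$ as $t\downarrow0$.

Our second result identifies when one estimator can safely be substituted for another.

**Theorem 10.** *Let $\tilde P^{(1)}$ and $\tilde P^{(2)}$ share $\pi$, $q$ and the acceptance rule, and suppose that $Q^{(1)}_x\le_{\mathrm S}Q^{(2)}_x$ for all $x$. Let $f\in L^2(\pi)$.*

(a) *With Barker's rule, the three inequalities (1) hold.*

(b) *With the Metropolis rule, $\operatorname{var}(f,\tilde P^{(1)})\le2\operatorname{var}(f,\tilde P^{(2)})+\operatorname{var}_\pi(f)$.*

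*Conversely, let $Q^{(1)}$ and $Q^{(2)}$ be any two weight distributions.*

(c) *Suppose that $Q^{(1)}\le_{\mathrm S}Q^{(2)}$ fails. Then there are two algorithms with Barker's rule, identical except that they use $Q^{(1)}$ and $Q^{(2)}$ at one state, and a bounded $f$ with $\operatorname{var}(f,\tilde P^{(1)})>\operatorname{var}(f,\tilde P^{(2)})$. The same is true with the Metropolis rule if $Q^{(1)}\le_{\mathrm{cx}}Q^{(2)}$ fails.*

**Remark 11.** The Stieltjes order does not order spectral gaps. In Example 5 with an exponential $Q$, the probability of leaving $(0,w)$ vanishes as $w\to\infty$, so there is no gap. With $Q=\frac12(\delta_0+\delta_2)$ the chain is finite and irreducible. Under Barker's rule, the first chain nevertheless has no larger asymptotic variance for any function of $x$.

## 4. The asymptotic variance as a projection

We begin with a standard variational formula; see [9] and [5, Section 4].

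**Lemma 12.** *Let $\Pi$ be $\mu$-reversible, $f\in L^2(\mu)$ and $\epsilon>0$. Then*
$$
\big\langle f,((1+\epsilon)I-\Pi)^{-1}f\big\rangle_\mu=\max_{g\in L^2(\mu)}\big[2\langle f,g\rangle_\mu-\epsilon\|g\|_\mu^2-\mathcal E_\Pi(g)\big], \tag{4}
$$
*with maximiser $((1+\epsilon)I-\Pi)^{-1}f$. If $\mu(f)=0$, then (4) increases to $\frac12\{\operatorname{var}(f,\Pi)+\|f\|_\mu^2\}$ as $\epsilon\downarrow0$. If also $\|f\|_\mu=1$, then*
$$
\frac2{\operatorname{var}(f,\Pi)+1}=\inf\{\mathcal E_\Pi(g):\langle f,g\rangle_\mu=1\}. \tag{5}
$$

*Proof.* Completing the square gives (4). Let $e_f$ be the spectral measure of $f$, so that $\operatorname{var}(f,\Pi)=\int\frac{1+s}{1-s}e_f(\mathrm ds)$; see [21]. The left side of (4) is $\int(1+\epsilon-s)^{-1}e_f(\mathrm ds)$, and the limit follows by monotone convergence. Exchanging the suprema over $\epsilon$ and $g$ identifies the limit with $\sup_g[2\langle f,g\rangle_\mu-\mathcal E_\Pi(g)]$. Optimising over multiples of $g$ gives (5). ∎

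Barker's rule is used from now on unless stated otherwise. It enters through the parallel sum $b:c\,:=bc/(b+c)$ of $b,c\ge0$, with $0:0=0$, which satisfies (cf. [2])
$$
(b:c)(z-z')^2=\min_{m\in\mathbb R}\big[b(z-m)^2+c(z'-m)^2\big]. \tag{6}
$$
A minimiser is $m=(bz+cz')/(b+c)$, taken to be $0$ if $b+c=0$. The Dirichlet form of $\tilde P$ is
$$
\mathcal E_{\tilde P}(g)=\frac12\int\lambda(\mathrm dx\times \mathrm dy)Q_x(\mathrm dw)Q_y(\mathrm du)\,\big(a(x,y)w:a(y,x)u\big)\big(g(x,w)-g(y,u)\big)^2. \tag{7}
$$

We now place all sample sizes in one Hilbert space. On $\mathsf X^2\times\mathbb R_+^{\mathbb N}\times\mathbb R_+^{\mathbb N}$ define the probability measure
$$
\mathbb P:=\pi(\mathrm dx)q(x,\mathrm dy)\;w_1\prod_{i\ge1}Q_x(\mathrm dw_i)\prod_{i\ge1}Q_y(\mathrm du_i).
$$
Only the first draw at the current state is size-biased, a device familiar from particle MCMC [3]. Norms, inner products and distances without subscripts refer to $L^2(\mathbb P)$. We write $w_{1:N}=(w_1,\dots,w_N)$ and $\bar w_N$ for its average. When integrating a function symmetric in $w_{1:N}$, the factor $w_1$ may be replaced by $\bar w_N$.

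For $N\ge0$, let $\mathcal B_N$ be the space of bounded functions of $(x,y,w_{1:N},u_{1:N})$ which are symmetric in $w_{1:N}$ and symmetric in $u_{1:N}$. Fix $f$ with $\pi(f)=0$ and $\pi(f^2)=1$. For $N\ge1$ define
$$
\begin{aligned}
\mathcal G_N&:=\{g\in\mathcal B_N: g\text{ depends only on }(x,w_{1:N})\},\\
\mathcal G_N^0&:=\{g\in\mathcal G_N:\langle f,g\rangle=0\},\\
\mathcal M_N&:=\{m\in\mathcal B_N:m(x,y,w_{1:N},u_{1:N})=m(y,x,u_{1:N},w_{1:N})\}.
\end{aligned}
$$
The space $\mathcal M_N$ reflects the well-known view of Barker's algorithm as a Gibbs sampler, which resamples the state given the unordered pair of current and proposed states.

**Proposition 13.** *For every $N\ge1$,*
$$
\mathcal E_{\tilde P_N}(f)=\operatorname{dist}(f,\mathcal M_N)^2\qquad\text{and}\qquad1-\gamma_N=\operatorname{dist}(f,\mathcal M_N+\mathcal G_N^0)^2 .
$$

*Proof.* Consider the version of $\tilde P_N$ which records $(x,w_{1:N})$ and not merely $(x,\bar w_N)$. It is reversible with respect to $\pi(\mathrm dx)Q_x^{\otimes N}(\mathrm dw_{1:N})\bar w_N$ and gives $f$ the same asymptotic variance. Its Dirichlet form is
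$$
\mathcal E_N(g)=\frac12\int(b:c)(g-g')^2\,\mathrm d\Lambda,
$$
where $\Lambda=\lambda(\mathrm dx\times\mathrm dy)Q_x^{\otimes N}(\mathrm dw_{1:N})Q_y^{\otimes N}(\mathrm du_{1:N})$ and
$$
b=a(x,y)\bar w_N,\quad c=a(y,x)\bar u_N,\quad g=g(x,w_{1:N}),\quad g'=g(y,u_{1:N}).
$$

Apply (5) to both versions of the chain. The infimum of $\mathcal E_N(g)$ subject to $\langle f,g\rangle=1$ equals $1-\gamma_N$, whether it is taken over all functions of $(x,w_{1:N})$ or only over functions of $(x,\bar w_N)$. The symmetric functions lie between these classes. With bars denoting closures in $L^2(\mathbb P)$, we obtain
$$
1-\gamma_N=\inf\{\mathcal E_N(f+g):g\in\overline{\mathcal G_N},\ \langle f,g\rangle=0\}. \tag{8}
$$

The measure $\Lambda$ is invariant under exchanging $(x,w_{1:N})$ with $(y,u_{1:N})$. For $g\in\mathcal G_N$ and $m\in\mathcal M_N$, it follows that
$$
\|g-m\|^2=\int b(g-m)^2\,\mathrm d\Lambda=\frac12\int\big[b(g-m)^2+c(g'-m)^2\big]\mathrm d\Lambda .
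$$
The pointwise minimiser in (6) belongs to $\mathcal M_N$, so $\mathcal E_N(g)=\operatorname{dist}(g,\mathcal M_N)^2$. Both sides are continuous in $g$, and the identity extends to $\overline{\mathcal G_N}$. Taking $g=f$ proves the first claim.

The second claim follows from (8), because $\mathcal G_N^0$ is dense in $\{g\in\overline{\mathcal G_N}:\langle f,g\rangle=0\}$. Indeed, if $g_n\in\mathcal G_N$ converges to such a $g$, then so does $g_n-\langle f,g_n\rangle\operatorname{sign}(f)/\pi(|f|)\in\mathcal G_N^0$. ∎

## 5. Proofs by leave-one-out averaging and interpolation

### 5.1. Diminishing returns

The subspaces in Proposition 13 are not nested in $N$. We shall show that every element of the $N$th subspace is at least as close to the next subspace as to the previous one. To move down, we integrate out the last draw. To move up, we use a weighted leave-one-out average.

Let $N\ge1$ and let $h:\mathbb R_+^N\to\mathbb R$ be bounded and symmetric. For $w\in\mathbb R_+^{N+1}$ with sum $s$, write $w^{(j)}$ for $w$ with its $j$th entry deleted, and put
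$$
Th(w):=\sum_{j=1}^{N+1}\theta_j\,h(w^{(j)}),\qquad\theta_j:=\frac{s-w_j}{Ns},
$$
with $\theta_j:=1/(N+1)$ if $s=0$. Then $\sum_j\theta_j=1$ and $0\le\theta_j\le1/N$, and $Th$ is bounded and symmetric.

Under $\mathbb P$ the current weights are size-biased and the proposed weights are not. To preserve $\mathcal M_N$, we must nevertheless apply the same operator to both. The next lemma shows that $T$ is good enough for both laws.

**Lemma 14.** *Let $W_1,\dots,W_{N+1}$ be i.i.d., non-negative and of unit mean, and let $\mathbb E^*[\,\cdot\,]:=\mathbb E[W_1\,\cdot\,]$. Put $H:=h(W_{1:N})$ and $H^+:=Th(W_{1:N+1})$. Then*

(a) *$\mathbb E^*[(H-H^+)\phi]=0$ for every bounded symmetric function $\phi$ of $W_{1:N+1}$;*

(b) *$\mathbb E[(H-H^+)^2]\le\mathbb E\big[(H-\mathbb E[H\mid W_{1:N-1}])^2\big]$;*

(c) *$\mathbb E^*[(H-H^+)^2]\le\mathbb E^*\big[(H-\mathbb E^*[H\mid W_{1:N-1}])^2\big]$.*

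*For $N=1$ the conditional expectations are unconditional.*

*Proof.* Let $S:=\sum_{j=1}^{N+1}W_j$, $H_j:=h(W^{(j)})$ and $\Delta:=H_N-H_{N+1}$, so that $H=H_{N+1}$.

For (a), symmetry in $W_{1:N}$ allows us to replace $W_1$ by $(S-W_{N+1})/N=S\theta_{N+1}$. Exchangeability then gives
$$
\mathbb E^*[(H-H^+)\phi]=\frac1{N+1}\,\mathbb E\Big[S\phi\sum_j\theta_j(H_j-H^+)\Big]=0 .
$$

For (b), let $\bar H$ be the plain average of the $H_j$ and let $D:=\sum_j(H_j-\bar H)^2$. Since $\sum_j\theta_j^2\le1/N$, the Cauchy–Schwarz inequality gives
$$
(H^+-\bar H)^2=\Big(\sum_j\big(\theta_j-\tfrac1{N+1}\big)(H_j-\bar H)\Big)^2\le\Big(\frac1N-\frac1{N+1}\Big)D .
$$
By exchangeability,
$$
\mathbb E[(H-H^+)^2]=\mathbb E\Big[\frac D{N+1}+(H^+-\bar H)^2\Big]\le\frac{\mathbb ED}N=\frac12\mathbb E\Delta^2 .
$$
The last step uses $(N+1)D=\sum_{j<k}(H_j-H_k)^2$, as in the analysis of the jackknife [11]. Given $W_{1:N-1}$, the variables $H_N$ and $H_{N+1}$ are i.i.d., so $\frac12\mathbb E\Delta^2$ is the right side of (b).

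For (c), part (a) says that $H^+$ is the best approximation of $H$ under $\mathbb E^*$ by a symmetric function. It is at least as good as any constant, which settles $N=1$.

Let $N\ge2$. The right side of (c) is now $\frac12\mathbb E[W_1\Delta^2]$. Symmetrising the left side as in (a),
$$
\begin{aligned}
\mathbb E^*[(H-H^+)^2]&=\frac1{N+1}\mathbb E\Big[S\sum_j\theta_j(H_j-H^+)^2\Big]\\
&=\frac1{N+1}\mathbb E\Big[S\sum_{j<k}\theta_j\theta_k(H_j-H_k)^2\Big]=\frac N2\,\mathbb E[S\theta_N\theta_{N+1}\Delta^2].
\end{aligned}
$$
With the convention $0/0=0$, we have $N^2S\theta_N\theta_{N+1}=W_1+\dots+W_{N-1}+W_NW_{N+1}/S$. Hence
$$
\mathbb E^*[(H-H^+)^2]=\frac{N-1}{2N}\,\mathbb E[W_1\Delta^2]+\frac1{2N}\,\mathbb E\Big[\frac{W_NW_{N+1}}S\Delta^2\Big],
$$
and it remains to prove that
$$
\mathbb E\Big[\frac{W_NW_{N+1}}S\Delta^2\Big]\le\mathbb E[W_1\Delta^2]. \tag{9}
$$

Put $d_1=H_2-H_3$, $d_2=H_3-H_1$, $d_3=H_1-H_2$ and $v_i=W_id_i$. As $d_1+d_2+d_3=0$, we have $d_j^2+d_k^2-d_i^2=-2d_jd_k$ for distinct $i,j,k$. Therefore
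$$
\begin{aligned}
(W_1+W_2+W_3)&\sum_{i=1}^3W_id_i^2-\big(W_2W_3d_1^2+W_1W_3d_2^2+W_1W_2d_3^2\big)\\
&=v_1^2+v_2^2+v_3^2-2(v_1v_2+v_1v_3+v_2v_3).
\end{aligned}
$$
The $d_i$ sum to zero, so $v_jv_k\le0$ for some pair $j\ne k$. If $i$ is the remaining index, the last expression equals $(v_j+v_k-v_i)^2-4v_jv_k\ge0$. Since $S\ge W_1+W_2+W_3$, we conclude that
$$
\frac{W_2W_3d_1^2+W_1W_3d_2^2+W_1W_2d_3^2}S\le\sum_{i=1}^3W_id_i^2 .
$$
By exchangeability, the expectations of the two sides are three times those in (9). ∎

We return to $L^2(\mathbb P)$. Let $\mathcal F_N$ be generated by $(x,y,w_{1:N},u_{1:N})$, and let $E_N$ be conditional expectation given $\mathcal F_N$. Write $T_w$ and $T_u$ for $T$ acting on the $w$ and $u$ variables, and put $\mathbf T:=T_uT_w:\mathcal B_N\to\mathcal B_{N+1}$.

**Lemma 15.** *For $N\ge1$ and $\zeta\in\mathcal B_N$, we have $\|\zeta-\mathbf T\zeta\|\le\|\zeta-E_{N-1}\zeta\|$.*

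*Proof.* Given $(x,y)$, the sequences $w$ and $u$ are independent, with laws corresponding to $\mathbb E^*$ and $\mathbb E$ in Lemma 14. We may thus apply that lemma to either sequence with everything else held fixed.

Let $A_u$ integrate $u_N$ against $Q_y$. Let $A_w$ integrate $w_N$ against $Q_x$ if $N\ge2$, and against $wQ_x(\mathrm dw)$ if $N=1$. Then $E_{N-1}\zeta=A_wA_u\zeta$, and $A_u$ commutes with $T_w$.

Both $T_w\zeta$ and $T_uT_w\zeta$ are symmetric in $w_{1:N+1}$, so by Lemma 14(a) they are orthogonal to $\zeta-T_w\zeta$. Applying Lemma 14(b) in the $u$ variables,
$$
\begin{aligned}
\|\zeta-\mathbf T\zeta\|^2&=\|\zeta-T_w\zeta\|^2+\|T_w\zeta-T_uT_w\zeta\|^2\\
&\le\big(\|\zeta\|^2-\|T_w\zeta\|^2\big)+\big(\|T_w\zeta\|^2-\|A_uT_w\zeta\|^2\big)\\
&=\|\zeta\|^2-\|T_wA_u\zeta\|^2 .
\end{aligned}
$$
Parts (a) and (c) of Lemma 14, applied to $A_u\zeta$, give $\|T_wA_u\zeta\|\ge\|A_wA_u\zeta\|$. The last line is therefore at most $\|\zeta\|^2-\|E_{N-1}\zeta\|^2=\|\zeta-E_{N-1}\zeta\|^2$. ∎

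**Proposition 16.** *Let $\mathcal Z_0:=\mathcal B_0$. Let either $\mathcal Z_N:=\mathcal M_N$ for all $N\ge1$, or $\mathcal Z_N:=\mathcal M_N+\mathcal G_N^0$ for all $N\ge1$. If $f_N$ is the orthogonal projection of $f$ onto $\overline{\mathcal Z_N}$, then $f_0=f$ and $(\|f_N\|)_{N\ge0}$ is non-increasing and log-convex.*

*Proof.* We first check that, for $N\ge1$,
$$
E_{N-1}\mathcal Z_N\subset\mathcal Z_{N-1}\qquad\text{and}\qquad\mathbf T\mathcal Z_N\subset\mathcal Z_{N+1}. \tag{10}
$$
The first inclusion is trivial for $N=1$. For $N\ge2$, the operator $E_{N-1}$ integrates $(w_N,u_N)$ against $Q_x\otimes Q_y$. This operation and $\mathbf T$ both commute with the exchange of $(x,w)$ and $(y,u)$, so they map $\mathcal M_N$ into $\mathcal M_{N-1}$ and $\mathcal M_{N+1}$ respectively. They also map $\mathcal G_N$ into $\mathcal G_{N-1}$ and $\mathcal G_{N+1}$ without changing $\langle f,g\rangle$. For $E_{N-1}$ this is because $f$ is $\mathcal F_0$-measurable, and for $\mathbf T$ it is Lemma 14(a) with $\phi=1$. This proves (10).

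Let $J_N$ be the orthogonal projection onto $\overline{\mathcal Z_N}$. Elements of $\mathcal Z_{N-1}$ are $\mathcal F_{N-1}$-measurable. For $\zeta\in\mathcal Z_N$, (10) and Lemma 15 thus give
$$
\operatorname{dist}(\zeta,\mathcal Z_{N+1})\le\|\zeta-\mathbf T\zeta\|\le\|\zeta-E_{N-1}\zeta\|\le\operatorname{dist}(\zeta,\mathcal Z_{N-1}).
$$
By continuity and Pythagoras' theorem,
$$
\|J_{N-1}\zeta\|\le\|J_{N+1}\zeta\|\qquad\text{for all }\zeta\in\overline{\mathcal Z_N},\ N\ge1. \tag{11}
$$

Next let $N\ge0$ and $\eta\in\mathcal Z_{N+1}$. The function $f-f_N$ is $\mathcal F_N$-measurable and orthogonal to $\mathcal Z_N$, so (10) gives $\langle f-f_N,\eta\rangle=\langle f-f_N,E_N\eta\rangle=0$. In other words,
$$
f_{N+1}=J_{N+1}f_N. \tag{12}
$$
In particular the norms are non-increasing. Finally, for $N\ge1$, (11) and (12) give
$$
\|f_N\|^2=\langle f_{N-1},f_N\rangle=\langle f_{N-1},J_{N-1}f_N\rangle\le\|f_{N-1}\|\,\|J_{N+1}f_N\|=\|f_{N-1}\|\,\|f_{N+1}\|. \qquad∎
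$$

*Proof of Theorem 8.* We may assume that $\pi(f)=0$ and $\pi(f^2)=1$. With $\mathcal Z_N=\mathcal M_N+\mathcal G_N^0$, Proposition 13 reads $\gamma_N=\|f_N\|^2$, and (a) is Proposition 16.

If some $\gamma_N$ vanishes, then monotonicity and log-convexity force $\gamma_N=0$ for all $N\ge1$, and (b) is trivial. Otherwise $\ell_N:=-\log\gamma_N$ is non-negative, non-decreasing and concave, with $\ell_0=0$. Since
$$
\operatorname{eff}(f,\tilde P_N)=\frac{1-\gamma_N}{1+\gamma_N}=\tanh(\ell_N/2),
$$
and $\tanh$ is increasing and concave on $\mathbb R_+$, we obtain (b).

A non-decreasing concave sequence $(e_N)$ with $e_0=0$ has $e_N/N$ non-increasing. It is therefore either identically zero or positive for all $N\ge1$. In the second case $e_N\ge\frac12(e_{N-1}+e_{N+1})\ge(e_{N-1}e_{N+1})^{1/2}$. Taking reciprocals gives (c).

With $\mathcal Z_N=\mathcal M_N$ we have $1-\mathcal E_{\tilde P_N}(f)=\|f_N\|^2$, which proves the first part of (d). For the second, let $r=r(x,y)>0$. Consider a two-state model with target $(1,r)/(1+r)$ and weight distributions $Q_x$ and $Q_y$, in which the other state is always proposed. Its standardised indicator function has Dirichlet form $\alpha_{xy}(\tilde P_N)(1+r)/r$, so the first part applies. If $r(x,y)=0$, the acceptance rate is identically zero. ∎

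### 5.2. The exact order

The martingale coupling used in [5] exists only under the convex order. We interpolate between the weight distributions instead, in the spirit of Tierney's interpolation between kernels [21]. The Stieltjes order was suggested by the role of the $K$-functional in Ameur's theorem on Hilbert couples [1]. We need only the following classical property of that functional, whose proof is recalled in the Appendix.

**Lemma 17.** *Let $A$ and $B$ be non-negative quadratic forms on a real vector space, and let $c$ be a non-zero linear functional on it. There are $k_0,k_1\ge0$ and a measure $\sigma$ on $(0,\infty)$ such that, for all $w>0$,*
$$
K(w):=\inf\{wA(v)+B(v):c(v)=1\}=k_0+k_1w+\int\frac w{w+t}\,\sigma(\mathrm dt).
$$

*Proof of Theorem 10.* For $b>0$ we have $w:b=b-b^2/(w+b)$. Applying the Stieltjes order to each variable in turn in $\alpha_{xy}(\tilde P)=\int(w:r(x,y)u)\,Q_x(\mathrm dw)Q_y(\mathrm du)$ orders the acceptance rates. By (7), it also orders the Dirichlet forms of functions of $x$.

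For the variances, fix $\epsilon>0$ and suppose first that $f$ is bounded. For $\vartheta\in[0,1]$ put
$$
D_x:=Q_x^{(2)}-Q_x^{(1)},\qquad Q_x^\vartheta:=Q_x^{(1)}+\vartheta D_x,
$$
and let $\tilde P^\vartheta$ be the corresponding kernel. By (4), the resolvent quadratic form of $f$ for $\tilde P^\vartheta$ is $F(\vartheta):=\max_g\Psi(\vartheta,g)$, where
$$
\Psi(\vartheta,g):=\int\pi(\mathrm dx)Q_x^\vartheta(\mathrm dw)\,w\,\big[2f(x)g(x,w)-\epsilon g(x,w)^2\big]-\mathcal E_{\tilde P^\vartheta}(g).
$$
The maximiser $g_\vartheta:=\sum_{k\ge0}(1+\epsilon)^{-k-1}(\tilde P^\vartheta)^kf$ is defined for every $x$ and every $w>0$, and is bounded by $\|f\|_\infty/\epsilon$. Set $g_\vartheta(x,0):=0$.

By (7), $\Psi(\,\cdot\,,g_\vartheta)$ is a quadratic polynomial. Since $b:c\le b$, its leading coefficient is bounded in absolute value by $C:=8\|f\|_\infty^2/\epsilon^2$. By the symmetry of (7), its derivative at $\vartheta$ is
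$$
\int\pi(\mathrm dx)\int D_x(\mathrm dw)\,\psi_x(w). \tag{13}
$$
Here $\psi_x(0)=0$, and for $w>0$, $\psi_x(w)$ is the value at $z=g_\vartheta(x,w)$ of
$$
w\big[2f(x)z-\epsilon z^2\big]-\int(w:b)\,(z-g_\vartheta)^2\,\mathrm d\nu. \tag{14}
$$
In (14), $\nu(\mathrm dy\times\mathrm du):=q(x,\mathrm dy)Q_y^\vartheta(\mathrm du)$, $b:=r(x,y)u$, and $g_\vartheta$ is evaluated at $(y,u)$.

We claim that (13) is non-negative. The resolvent equation at $(x,w)$ states that $z=g_\vartheta(x,w)$ solves
$$
f(x)-\epsilon z-\int\frac b{w+b}(z-g_\vartheta)\,\mathrm d\nu=0 .
$$
This is the first-order condition for maximising the concave quadratic (14) in $z$. Using (6), we find that $\psi_x(w)=wf(x)^2/\epsilon-K(w)$, where
$$
K(w)=\inf_{z,m}\Big\{w\Big[\epsilon\big(z-f(x)/\epsilon\big)^2+\int(z-m)^2\,\mathrm d\nu\Big]+\int b\,(m-g_\vartheta)^2\,\mathrm d\nu\Big\}
$$
and $m$ ranges over bounded functions of $(y,u)$.

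Now apply Lemma 17 on the vector space of triples $(c,z,m)$ with $c,z\in\mathbb R$, $m$ bounded and $\int b(m-cg_\vartheta)^2\mathrm d\nu<\infty$. The two forms are
$$
A=\epsilon\big(z-cf(x)/\epsilon\big)^2+\int(z-m)^2\,\mathrm d\nu,\qquad B=\int b\,(m-cg_\vartheta)^2\,\mathrm d\nu .
$$
The choice $m=g_\vartheta$ shows that $K(w)=O(w)$. Hence $k_0=0$, and the representation also holds at $w=0$ with $K(0):=0$. Since $\int w\,D_x(\mathrm dw)=0$, the terms linear in $w$ drop out. Tonelli's theorem, applied to each weight distribution, gives
$$
\int D_x(\mathrm dw)\psi_x(w)=\int\sigma(\mathrm dt)\;t\int\frac{D_x(\mathrm dw)}{t+w}\ \ge\ 0,
$$
by the Stieltjes order. This proves the claim.

For $0\le\vartheta\le\vartheta+\delta\le1$ it follows that
$$
F(\vartheta+\delta)\ge\Psi(\vartheta+\delta,g_\vartheta)\ge F(\vartheta)-C\delta^2.
$$
Summing over a grid of mesh $1/n$ and letting $n\to\infty$ gives $F(1)\ge F(0)$. For fixed $\epsilon$ both sides are continuous in $f\in L^2(\pi)$, so boundedness can be dropped. Centring $f$ and letting $\epsilon\downarrow0$ in Lemma 12 completes the proof of (a).

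For (b), write $V_{\mathrm M}^{(i)}$ and $V_{\mathrm B}^{(i)}$ for $\operatorname{var}(f,\tilde P^{(i)})+\operatorname{var}_\pi(f)$ under the two rules. The inequalities $\beta_{\mathrm B}\le\beta_{\mathrm M}\le2\beta_{\mathrm B}$ pass to the Dirichlet forms. By (5) and (a), $V_{\mathrm M}^{(1)}\le V_{\mathrm B}^{(1)}\le V_{\mathrm B}^{(2)}\le2V_{\mathrm M}^{(2)}$.

For (c), recall that for equal means $W\le_{\mathrm{cx}}W'$ is equivalent to $\mathbb E\min\{W,t\}\ge\mathbb E\min\{W',t\}$ for all $t$ [5, Section 2]. If the relevant order fails, then (3) provides a $t>0$ at which $Q^{(1)}$ gives a strictly smaller $\alpha$ than $Q^{(2)}$ in Example 5. By (2), it gives a strictly larger variance. ∎

## 6. Applications

### 6.1. Choosing the number of draws

Suppose that an iteration of $\tilde P_N$ costs $c(N)>0$. The computing time needed to reach a given precision is asymptotically proportional to
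$$
L(N):=c(N)\operatorname{var}(f,\tilde P_N).
$$
The usual model is $c(N)=c_0+N$. The overhead $c_0$ may represent, for instance, a matrix factorisation shared by all draws, and examples in [8, 19] show that it can make $N>1$ worthwhile.

**Corollary 18.** *In the setting of Theorem 8, assume that $\operatorname{var}(f,\tilde P_1)<\infty$.*

(a) *If $c(N)=N$, then $N=1$ minimises $L$, simultaneously for all such $f$.*

(b) *If $c$ is convex and $L(N+1)\ge L(N)$, then $L$ is non-decreasing from $N$ onwards. The first such $N$ is therefore a global minimiser.*

(c) *If $\gamma_1>0$, then $\gamma_{N+k}\ge\gamma_N(\gamma_N/\gamma_{N-1})^k$ for all $N\ge1$ and $k\ge0$. In particular,*
$$
\operatorname{var}(f,\tilde P_N)\ge\frac{1+\gamma_1^N}{1-\gamma_1^N}\operatorname{var}_\pi(f).
$$

*Proof.* Part (a) is contained in Theorem 8(c). Part (c) holds because the ratios $\gamma_N/\gamma_{N-1}$ are non-decreasing. For (b), the sequence
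$$
M\mapsto L(N+1)\operatorname{eff}(f,\tilde P_M)-c(M)\operatorname{var}_\pi(f)
$$
is concave, non-negative at $M=N$ and zero at $M=N+1$. It is thus non-positive at $M=N+2$, which means that $L(N+2)\ge L(N+1)$. The claim follows by induction. ∎

Part (c) uses two consecutive sample sizes to bound what any larger one can achieve, and it is sharp by Remark 9. Neither (a) nor (b) holds for the Metropolis rule. For (a), see [19, Proposition 1]. For (b), take $c(N)=20+N$ in Example 6. The first four values of $L/\operatorname{var}_\pi(f)$ are approximately $63$, $36.7$, $38.3$ and $35.1$, so $N=2$ is a strict local minimum which is not global.

### 6.2. Stratification and negative dependence

Stratification is shown in [5, Section 6.2] to improve ABC-MCMC when the integrand is an indicator. For other integrands the convex order can fail [12]. The Stieltjes order needs no restriction.

**Theorem 19.** *For each $x$, let $Z_{x,1},\dots,Z_{x,N}$ be non-negative, with an average of unit mean, and suppose that*
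$$
\mathbb E\prod_{i=1}^Ne^{-sZ_{x,i}}\le\prod_{i=1}^N\mathbb Ee^{-sZ_{x,i}}\qquad\text{for all }s>0. \tag{15}
$$
*Let $\tilde P^{(1)}$ use this average as its weight. Let $\tilde P^{(2)}$ use the average of $N$ independent draws from the equal mixture of the laws of the $Z_{x,i}$. With Barker's rule, the inequalities (1) hold.*

*Proof.* By (15) and the inequality between arithmetic and geometric means,
$$
\mathbb E\exp\Big(-\frac sN\sum_iZ_{x,i}\Big)\le\prod_i\mathbb Ee^{-sZ_{x,i}/N}\le\Big(\frac1N\sum_i\mathbb Ee^{-sZ_{x,i}/N}\Big)^N .
$$
The right side is the Laplace transform of the second weight. Apply Lemma 4(a) and Theorem 10(a). ∎

Condition (15) holds with equality for independent variables. The theorem therefore covers one draw from each of $N$ equiprobable strata, for any partition, in any dimension, and for any non-negative integrand. It also covers negatively associated draws. By Lemma 4(c), the conclusion extends to products of independent estimators of this kind, as used in random effects models.

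**Example 20.** With the Metropolis rule, stratification can do harm. Following a type of construction in [12], take two strata, with $Z_1=1$ and $Z_2$ uniform on $\{0,2\}$. The stratified weight is uniform on $\{1/2,3/2\}$. The unstratified weight has the law of the average of four draws in Example 6. In Example 5 with $t=1$, stratification lowers $\alpha$ from $13/16$ to $3/4$, and raises the relative asymptotic variance from $19/13$ to $5/3$.

### 6.3. Extremal properties

Under a variance constraint, the supremal distribution for the convex order has infinite variance [5, Section 6.3]. For the Stieltjes order, Lemma 4(b) provides a maximum within the constrained class.

**Corollary 21.** *Let $m\ge1$ and $f\in L^2(\pi)$. With Barker's rule, the maximum of $\operatorname{var}(f,\tilde P)$ over all families satisfying $\sup_x\int w^2Q_x(\mathrm dw)\le m$ equals*
$$
m\operatorname{var}(f,P)+(m-1)\operatorname{var}_\pi(f).
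$$

*Proof.* By Lemma 4(b) and Theorem 10(a), the maximum is attained at $Q_x=(1-m^{-1})\delta_0+m^{-1}\delta_m$. The first coordinate of that chain is Markov with kernel $m^{-1}P+(1-m^{-1})I$, and (5) gives its variance. ∎

For the Metropolis rule, Sherlock [18] gives a related bound under a spectral gap assumption and with state-independent weights.

## 7. Discussion and perspectives

For a fixed estimator, the Metropolis rule gives the smaller asymptotic variance. Barker's rule loses at most a factor of two in $\operatorname{var}(f,\tilde P)+\operatorname{var}_\pi(f)$, and in return depends on the estimator in a much more regular way. Averaging has diminishing returns, tuning has no spurious optima, and stratification is always safe. The source of this regularity is (6), which splits the Dirichlet form into two terms, each linear in a single weight.

Both independence and averaging matter in Theorem 8. Consider Example 5 with $t\downarrow0$, where $\gamma_N$ tends to the probability that the weight vanishes. If $(W_1,W_2)$ is a random permutation of $(0,2)$, then $\gamma_1\to1/2$ and $\gamma_2\to0$, so finite exchangeability is not enough. If the weight is a product of two independent averages of draws from $\frac12(\delta_0+\delta_2)$, then $1-\gamma_N\to(1-2^{-N})^2$, and the efficiency more than doubles from $N=1$ to $N=2$. Theorem 8 therefore does not extend to general products of averages, such as particle filter estimators.

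Several questions remain. We do not know whether the right spectral gap of $\tilde P_N$ is concave in $N$ under Barker's rule. Example 6 relies on weights that are close to a lattice, and Conjecture 2 might still hold for the Metropolis rule under a shape condition such as log-concavity. Finally, our proofs use the conditional independence of the current and proposed weights, and so do not apply to correlated pseudo-marginal algorithms.

## Appendix. Proof of Lemma 17

A *Stieltjes function* is a function on $(0,\infty)$ of the form $b_0/w+b_1+\int_{(0,\infty)}(w+t)^{-1}\sigma(\mathrm dt)$, where $b_0,b_1\ge0$ and $\int(1+t)^{-1}\sigma(\mathrm dt)<\infty$. We use the following fact [17, Theorems 6.2 and 7.3]. The reciprocal of a non-zero Stieltjes function is a complete Bernstein function, and so has the form stated in Lemma 17.

If $K(1)=0$, then $K(w)\le\max\{1,w\}K(1)=0$ and there is nothing to prove. Otherwise $c(v)^2\le\{A(v)+B(v)\}/K(1)$ for all $v$. Form the Hilbert space with squared norm $A+B$, by factoring out null vectors and completing. On this space $c=\langle e,\cdot\,\rangle$ for some $e\ne0$, and $A(v)=\langle v,Rv\rangle$ for a self-adjoint operator $0\le R\le I$. By the Cauchy–Schwarz inequality and the spectral theorem,
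$$
\frac1{K(w)}=\big\langle e,(wR+I-R)^{-1}e\big\rangle=\int_{[0,1]}\frac{\kappa(\mathrm ds)}{sw+1-s}
$$
for a finite non-zero measure $\kappa$. This is a Stieltjes function. ∎
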